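# A Short Proof of the Oracle Property for a Sparse Additive Interaction Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalized estimator has the oracle property if it recovers the true support and has the limit distribution of the maximum likelihood estimator fitted on that support. Bhatnagar et al. obtained this property for `sail`, a non-convex method for selecting interactions with an exposure variable, through separate arguments for the rate, the support and the limit distribution. We show that one short argument gives all three. We minimize the objective over a small ball centred at the linearized oracle estimator and move one block at a time towards the centre. The resulting inequality and one Taylor expansion, at one point, complete the proof. Only the active block of the Fisher information needs to be invertible. This matters for `sail`, because under strong heredity the full information matrix is singular as soon as one main effect is zero.

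## 1 Introduction

Interaction models are easier to interpret when each selected interaction comes with its main effects. One way to arrange this is to write the interaction coefficient as a multiple of the main effect coefficients [2]. The `sail` method of Bhatnagar et al. [1] applies this device to non-linear interactions with an exposure, and its main theoretical result is the oracle property for a fixed number of predictors. The products make the objective non-convex, so the usual shortcuts for convex problems do not apply directly. In this paper we give a short proof that does not need them.

### 1.1 The additive interaction model

Let $X_E$ be the exposure and $\boldsymbol\Psi_j$ a basis expansion of the $j$th predictor. With $\circ$ denoting componentwise multiplication, the model is

$$Y=\beta_0\mathbf 1+\sum_{j=1}^p\boldsymbol\Psi_j\theta_j+\beta_EX_E+\sum_{j=1}^p(X_E\circ\boldsymbol\Psi_j)\tau_j+\varepsilon. \tag{1}$$

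Strong heredity sets $\tau_j=\gamma_{jE}\beta_E\theta_j$, and weak heredity sets $\tau_j=\gamma_{jE}(\beta_E\mathbf 1+\theta_j)$, where $\gamma_{jE}$ is a scalar. As in [1], we suppress the intercept and arrange the parameters in blocks,

$$\Phi=(\phi_1,\dots,\phi_{2p+1})=(\beta_E,\theta_1,\dots,\theta_p,\gamma_{1E},\dots,\gamma_{pE}).$$

The observations $V_1,\dots,V_n$ have density $f(\cdot,\Phi^*)$, where $f$ depends on $\Phi$ only through the coefficients in (1). Writing $L_n(\Phi)=\sum_i\log f(V_i,\Phi)$, the objective is

$$Q_n(\Phi)=-L_n(\Phi)+n\sum_{m=1}^{2p+1}\lambda_m\|\phi_m\|. \tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for a matrix. The weights $\lambda_m\ge0$ may depend on $n$ and on the data.

### 1.2 Heredity and the null blocks

We divide the blocks into three sets.

- $\mathcal A=\{m:\phi_m^*\ne0\}$ is the active set.
- $\mathcal C$ consists of the null interactions that heredity already switches off. These are the blocks with $\gamma_{jE}^*=0$ for which at least one of $\beta_E^*,\theta_j^*$ is zero (strong heredity), or both are zero (weak heredity).
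- $\mathcal B$ consists of all other null blocks, including every null main effect.

If $\Phi_{\mathcal B}=0$, then each $\tau_j$ belonging to a block in $\mathcal C$ vanishes whatever the value of $\gamma_{jE}$. Therefore

$$\Phi_{\mathcal B}=0\quad\Longrightarrow\quad\nabla_mL_n(\Phi)=0\ \text{ for all }m\in\mathcal C. \tag{3}$$

This is the only feature of the reparametrization that the proof uses.

### 1.3 Toy example

Take $p=1$ with a linear basis. Let $E$ and $X$ be independent and uniform on $\{-1,1\}$, and let $Y=E+\varepsilon$ with independent $N(0,1)$ noise. We fit the mean $\beta E+\theta X+\tau EX$ by Gaussian likelihood, so that $(\beta^*,\theta^*,\gamma^*)=(1,0,0)$. The following two facts are verified in Appendix B.

**(a)** Under strong heredity the Fisher information is $\operatorname{diag}(1,1,0)$. If every weight equals $n^{-2}$, no $\sqrt n$-consistent local minimizer exists. The customary first step, which derives the rate from a bound on the active weights alone, therefore fails when a main effect is zero. Our proof removes the null blocks before it uses any curvature.

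**(b)** Under weak heredity the information is the identity. If $\lambda_\beta=\lambda_\gamma=n^{-2}$ and $\lambda_\theta=n^{-1/4}$, no $\sqrt n$-consistent local minimizer is selection consistent. These weights satisfy the tuning conditions printed in [1]. The theorem there must thus be read for strong heredity, which is the case its proof treats. Our definition of $\mathcal B$ supplies the change needed for weak heredity.

### 1.4 Related work

The proof in [1] follows Choi et al. [2] and Fan and Li [3]. It expands the objective uniformly on a sphere to obtain the rate. It then expands the null scores to obtain sparsity, and finally expands the active scores and the penalty to obtain normality. The sphere argument remains a starting point in recent work [10].

There are three main alternatives. For convex losses, Zou [14] uses a limit theorem for minimizers of random convex functions, as in Knight and Fu [9], followed by a separate argument for selection. For non-convex losses, Kinoshita and Yoshida [8] use tightness and weak convergence of random fields, and Yoshida and Yoshida [13] use such methods to obtain oracle results without identifiability. One can also solve the problem on the true support, verify that the solution solves the full problem, and then derive its distribution [4, 5]. Nishiyama [12] gives a related construction of an interior minimizer on a neighbourhood.

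Our ingredients have known sources. Centring a ball at the minimizer of a quadratic approximation, so that consistency and normality come together, is the method of Hjort and Pollard [6] for convex criteria. Loh and Wainwright [11] bound the error of non-convex estimators by testing a constrained first-order inequality at the true parameter. The comparison of a null weight with its score is from [3], and the observation behind (3) appears in [1], following [2]. What we add is to test the constrained inequality *block by block, at the linearized oracle estimator*.

This gives three contributions. First, existence, sparsity and normality follow from one inequality. The proof has no preliminary rate lemma, uniform approximation of the objective, limit theorem for minimizers, auxiliary fit on the true support, or expansion of the penalty. Second, the hypotheses are weaker than those of [1] and allow zero main effects under strong heredity. Third, the same proof covers weak heredity.

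Section 2 states the results and Section 3 discusses their scope. The proofs are in Appendix A, and the whole of the main argument is in Section A.2.

## 2 Theory

Throughout, the dimension is fixed and conditions (R1)–(R3) of Section A.1 hold. Let $\mathbf I$ be the Fisher information at $\Phi^*$, and let $J=\mathbf I_{\mathcal{AA}}$ be the information in the true submodel. Put

$$a_n=\max_{m\in\mathcal A}\lambda_m,\qquad b_n=\min_{m\in\mathcal B}\lambda_m,$$

with $\max\emptyset=0$ and $\min\emptyset=\infty$. Under strong heredity these are the quantities $a_n,b_n$ of [1]. The tuning conditions are

$$\sqrt n\,a_n\xrightarrow{p}0,\qquad\sqrt n\,b_n\xrightarrow{p}\infty,\qquad\lambda_m>0\ \text{ for }m\in\mathcal C. \tag{4}$$

The last condition adds nothing to the hypotheses of [1]. There $\mathbf I$ is assumed positive definite, which forces $\mathcal C=\emptyset$ by (3).

By a *$\sqrt n$-consistent local minimizer* we mean a random sequence $\widehat\Phi=\Phi^*+O_p(n^{-1/2})$ that locally minimizes $Q_n$ with probability tending to one. This is the kind of estimator constructed and studied in [1].

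Let $Z=n^{-1/2}\nabla L_n(\Phi^*)$, and define the linearized oracle estimator $\widetilde\Phi$ by

$$\widetilde\Phi_{\mathcal A}=\Phi_{\mathcal A}^*+n^{-1/2}J^{-1}Z_{\mathcal A},\qquad\widetilde\Phi_{\mathcal A^c}=0. \tag{5}$$

The central limit theorem gives $Z\xrightarrow{d}N(0,\mathbf I)$, so $\widetilde\Phi=\Phi^*+O_p(n^{-1/2})$.

**Lemma 1 (Existence of a local minimizer).** *Assume (4). Let $K_n$ be a closed ball with centre $\widetilde\Phi$ and radius $O_p(n^{-1/2})$. If, with probability tending to one, $\widehat\Phi$ is a local minimizer of the restriction of $Q_n$ to $K_n$, then*

$$P(\widehat\Phi_{\mathcal A^c}=0)\to1\qquad\text{and}\qquad\sqrt n\,(\widehat\Phi-\widetilde\Phi)\xrightarrow{p}0. \tag{6}$$

*In particular, $Q_n$ has a $\sqrt n$-consistent local minimizer.*

The lemma allows $\widehat\Phi$ to lie on the boundary of $K_n$. Compactness therefore provides a candidate whose rate is known from the outset. The two halves of the oracle property, Theorems 1 and 2 of [1], can be read off from (6).

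**Theorem 1 (Model selection consistency).** *Under (4), every $\sqrt n$-consistent local minimizer satisfies*

$$P\big(\{m:\widehat\phi_m\ne0\}=\mathcal A\big)\to1.$$

Thus, with probability tending to one, all null main effects and null interactions are removed and all active blocks are kept.

**Theorem 2 (Asymptotic normality).** *Under (4), every $\sqrt n$-consistent local minimizer satisfies*

$$\sqrt n\,(\widehat\Phi_{\mathcal A}-\Phi_{\mathcal A}^*)=J^{-1}Z_{\mathcal A}+o_p(1)\xrightarrow{d}N(0,J^{-1}).$$

Lemma 1 of [1] also asserts the rate without any condition on $b_n$. We do not need that statement, but for completeness we recover it by changing the centre of the ball.

**Proposition 1 (Rate without selection).** *If $\mathbf I$ is positive definite and $\sqrt n\,a_n=O_p(1)$, then $Q_n$ has a $\sqrt n$-consistent local minimizer.*

## 3 Discussion

The proof is short because the ball does two jobs. Its radius gives the rate that the Taylor expansion needs. Its centre has both the correct zeros and the correct limit distribution, so moving towards the centre tests both halves of the oracle property. The only limit theorems used are the law of large numbers and the central limit theorem.

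The proof of Lemma 1 never uses that the blocks in $\mathcal A$ are non-zero. An intercept or an unknown error variance can therefore be appended to $\mathcal A$ with weight zero, provided the regularity conditions hold for the enlarged parameter. The proof also moves only one block at a time. Theorems 1 and 2 consequently hold for every $\sqrt n$-consistent blockwise minimizer, which is the kind of point that blockwise coordinate descent seeks.

Like those of [1], the results are local and concern a fixed dimension. They do not assert that the global minimizer, or the output of a given algorithm, is $\sqrt n$-consistent.

## A Proofs

### A.1 Regularity Conditions

**(R1)** The $V_i$ are independent and identically distributed. The score $\nabla\log f(V,\Phi^*)$ has mean zero and finite covariance $\mathbf I$, and $\mathbb E[-\nabla^2\log f(V,\Phi^*)]=\mathbf I$.

**(R2)** The matrix $J=\mathbf I_{\mathcal{AA}}$ is positive definite.

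**(R3)** The parameter space contains an open ball $\omega$ centred at $\Phi^*$ on which, almost surely, $\log f(V,\cdot)$ is twice continuously differentiable and

$$\|\nabla^2\log f(V,\Phi)-\nabla^2\log f(V,\Phi^*)\|\le M(V)\|\Phi-\Phi^*\|,\qquad\mathbb E\,M(V)<\infty.$$

These conditions follow respectively from (C1)–(C3) of [1]. Condition (C1) contains (R1), and (C2) requires all of $\mathbf I$ to be finite and positive definite. Condition (C3) bounds the third derivatives of $\log f$ by integrable functions, which gives (R3) by the mean value theorem.

### A.2 Lemma 1 proof

We discard finitely many events whose probabilities tend to zero. In particular, we may suppose that $K_n\subset\omega$ and that $\widehat\Phi$ is a local minimizer on $K_n$. Write

$$u=\sqrt n\,(\widehat\Phi-\Phi^*),\qquad h=\sqrt n\,(\widetilde\Phi-\widehat\Phi),\qquad g=n^{-1/2}\nabla L_n(\widehat\Phi).$$

**The expansion.** Since $\widehat\Phi\in K_n$, we have $u=O_p(1)$. Taylor's formula, (R3) and the law of large numbers give

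$$g=Z-\mathbf Iu+e,\qquad\|e\|\le\Big\|\frac1n\nabla^2L_n(\Phi^*)+\mathbf I\Big\|\,\|u\|+\frac{\|u\|^2}{2\sqrt n}\cdot\frac1n\sum_{i=1}^nM(V_i)=o_p(1). \tag{7}$$

In particular, $g=O_p(1)$.

**The inequality.** Replace the single block $\widehat\phi_m$ by $(1-t)\widehat\phi_m+t\widetilde\phi_m$, where $0<t<1$. This does not increase the distance to the centre, so the point stays in $K_n$, and $Q_n$ does not decrease when $t$ is small.

The term $-L_n$ changes by $-t\,g_m^\top h_m+o(t)$. By the triangle inequality, the penalty rises by at most $t\sqrt n\,\lambda_m\|h_m\|$. If $m\notin\mathcal A$, then $\widetilde\phi_m=0$ and the penalty falls by exactly that amount. Dividing by $t$ and letting $t\downarrow0$ gives

$$g_m^\top h_m\le\begin{cases}\phantom{-}\sqrt n\,\lambda_m\|h_m\|,&m\in\mathcal A,\\-\sqrt n\,\lambda_m\|h_m\|,&m\notin\mathcal A.\end{cases} \tag{8}$$

**Null blocks.** Let $m\notin\mathcal A$. By (8) and Cauchy–Schwarz, $h_m=0$, that is $\widehat\phi_m=0$, whenever $\|g_m\|<\sqrt n\,\lambda_m$. With probability tending to one this holds for every $m\in\mathcal B$, because $g=O_p(1)$ and $\sqrt n\,b_n\xrightarrow{p}\infty$. It then holds for every $m\in\mathcal C$, because $g_m=0$ by (3) and $\lambda_m>0$. Hence $\widehat\Phi_{\mathcal A^c}=0$.

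**Active blocks.** Now $u_{\mathcal A^c}=h_{\mathcal A^c}=0$, so (6) is proved if $\mathcal A$ is empty. Otherwise let $\kappa>0$ be the least eigenvalue of $J$. By (5), $u_{\mathcal A}=J^{-1}Z_{\mathcal A}-h_{\mathcal A}$, so (7) gives $g_{\mathcal A}=Jh_{\mathcal A}+e_{\mathcal A}$. Summing (8) over $\mathcal A$, we obtain

$$\kappa\|h\|^2\le h_{\mathcal A}^\top Jh_{\mathcal A}=(g_{\mathcal A}-e_{\mathcal A})^\top h_{\mathcal A}\le\big(|\mathcal A|\sqrt n\,a_n+\|e\|\big)\|h\|.$$

Thus $h=o_p(1)$, which proves (6).

**Existence.** Take the radius $n^{-1/2}$, and let $\widehat\Phi$ minimize the continuous function $Q_n$ on the compact ball $K_n$. By (6), $\|h\|<1$ with probability tending to one. On that event $\widehat\Phi$ is interior to $K_n$, so it is an unconstrained local minimizer. □

*Measurability.* A function that is measurable in the data and continuous on a fixed compact subset of Euclidean space has a measurable minimizer [7, Lemma 2]. We apply this here and in Section A.5 after rescaling $K_n$ to the unit ball. On the event $K_n\not\subset\omega$ we set $\widehat\Phi=\Phi^*$.

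### A.3 Theorem 1 proof

A $\sqrt n$-consistent local minimizer satisfies the hypothesis of Lemma 1 with radius $\|\widehat\Phi-\widetilde\Phi\|+n^{-1/2}$, so (6) holds. The null blocks therefore vanish with probability tending to one. For $m\in\mathcal A$ we have $\widehat\phi_m\xrightarrow{p}\phi_m^*\ne0$, so $P(\widehat\phi_m\ne0)\to1$. □

### A.4 Theorem 2 proof

As just shown, (6) holds. Together with (5), it gives $\sqrt n\,(\widehat\Phi_{\mathcal A}-\Phi_{\mathcal A}^*)=J^{-1}Z_{\mathcal A}+o_p(1)$. Since $Z_{\mathcal A}\xrightarrow{d}N(0,J)$, the limit is $N(0,J^{-1})$. □

### A.5 Proposition 1 proof

Let $\kappa_0>0$ be the least eigenvalue of $\mathbf I$, and put $\rho=(\|Z\|+|\mathcal A|\sqrt n\,a_n)/\kappa_0=O_p(1)$. Let $\widehat\Phi$ minimize $Q_n$ on the closed ball $K_n$ with centre $\Phi^*$ and radius $(\rho+1)/\sqrt n$.

The derivations of (7) and (8) did not use (4). They required of the centre only that it be $\sqrt n$-consistent and vanish on $\mathcal A^c$. They therefore apply with $\Phi^*$ in place of $\widetilde\Phi$, so that $h=-u$ and $g=Z+\mathbf Ih+e$. Summing (8) over all blocks gives

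$$\kappa_0\|h\|^2\le h^\top\mathbf Ih=(g-Z-e)^\top h\le(\kappa_0\rho+\|e\|)\|h\|.$$

Hence $\|h\|\le\rho+o_p(1)$, and $\widehat\Phi$ is interior to $K_n$ with probability tending to one. □

## B Toy Example Details

This appendix verifies the claims of Section 1.3 and is not used in Appendix A.

Let $D=(E,X,EX)^\top$, so that $\mathbb E[DD^\top]$ is the identity. At $\Phi^*$ the score is $\varepsilon(E,X,0)^\top$ under strong heredity and $\varepsilon D$ under weak heredity, which gives the stated information matrices. The vector $W=n^{-1/2}\sum_i\varepsilon_iD_i$ converges in distribution to a standard normal vector.

Suppose that $(\hat\beta,\hat\theta,\hat\gamma)$ is a $\sqrt n$-consistent local minimizer. The normalized score in the coordinates $(\beta,\theta,\tau)$ is

$$s=n^{-1/2}\sum_iD_i\big\{Y_i-(\hat\beta,\hat\theta,\hat\tau)D_i\big\}=W-\sqrt n\,(\hat\beta-1,\hat\theta,\hat\tau)^\top+o_p(1).$$

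Local minimality also implies $|\partial_mL_n|\le n\lambda_m$ in each coordinate.

**(a)** Here $\hat\tau=\hat\gamma\hat\beta\hat\theta=O_p(n^{-1})$, so $s_3=W_3+o_p(1)$. The bound in the coordinate $\theta$ gives $s_2+\hat\gamma\hat\beta s_3=o_p(1)$, and hence $\sqrt n\,\hat\theta=W_2+o_p(1)$. It follows that

$$\partial_\gamma L_n=\hat\beta\sqrt n\,\hat\theta\,s_3=W_2W_3+o_p(1).$$

The limit distribution has no atom at zero, which contradicts $|\partial_\gamma L_n|\le n^{-1}$.

**(b)** In [1], the minimum defining $b_n$ omits $\lambda_\gamma$ because $\theta^*=0$. The conditions there thus hold with $a_n=n^{-2}$ and $b_n=n^{-1/4}$. If $P(\hat\gamma=0)\to1$, then $P(\hat\tau=0)\to1$, and

$$n^{-1/2}\partial_\gamma L_n=(\hat\beta+\hat\theta)s_3=W_3+o_p(1).$$

This again contradicts $|\partial_\gamma L_n|\le n^{-1}$. □
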